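\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\Circuit}{\mathsf{Circuit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf The Price of Optimal Gradient Compression:\\
Lower Bounds for Convex Search and Convex Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressing a $d$-dimensional gradient with distortion $\alpha$ takes $\frac d2\log\frac1\alpha$ bits. Spherical Compression comes within $O(\log d)$ bits of this limit, at the price of an exponential search. We prove that no choice of codebook can make such a search short. Consider any encoder that explores a tree with unrestricted backtracking, prunes it with $T$ arbitrary convex tests, and transmits a surviving node. We show that it needs $\Omega(d/\log^2(Td))-O(\log d)$ extra bits, and that this is tight for $T\ge\mathrm{poly}(d)$. Thus $r$ extra bits cost $2^{\Theta(\sqrt{d/r})}$ tests. Up to a factor $\log d$ in the exponent, the same bound holds for the size of any $(\max,+)$ circuit with affine inputs, of any depth, that finds the nearest codeword. The results cover scalar, product, residual and trellis quantizers, sphere decoders, and input-convex neural networks. The proof rests on a rigidity property of nested convex sets in Gaussian space.
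\end{abstract}

\tableofcontents

\section{Introduction}

Workers in distributed and federated learning compress their gradients because communication is slow. A compression operator runs at every iteration, so it is judged by three quantities: its bits, its distortion, and the work of its encoder.

The relation between the first two is well understood. The uncertainty principle of Safaryan, Shulgin and Richt\'arik \cite{up} states that $b$ bits and distortion $\alpha$ in dimension $d$ satisfy
\begin{equation}\label{up}
\alpha\,4^{b/d}\ge1 .
\end{equation}
Albasyoni, Safaryan, Condat and Richt\'arik \cite{source} showed that \eqref{up} is tight up to $O(\log d)$ bits, and proposed two operators. \emph{Spherical Compression} is optimal, but tries exponentially many points. \emph{Sparse Dithering} is fast, but may send $\Theta(d)$ more bits.

One might hope that a well-organized codebook would combine the two advantages, by letting the encoder discard most candidates early. We rule this out for search based on convex tests. For fixed $\alpha$, an encoder making $T\ge d$ such tests obeys a three-way uncertainty principle,
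\[
\alpha\,4^{b/d}\ \ge\ 1+\frac{c}{\log^2T}-O\Big(\frac{\log d}{d}\Big).
\]
Throughout, $\log$ has base $2$, and $c,C$ are positive constants that may change from line to line.

\subsection{Related Work}

Practical operators include scalar quantizers, often applied after a rotation \cite{qsgd,turbo}, pseudo-random block codebooks \cite{prq}, greedy additive quantizers \cite{sparc}, and trellis quantizers \cite{vo,tcq,qtip}.

The square-logarithmic law is familiar for \emph{random} trees. For symmetric discrete sources, Gallager \cite{gallager} came within $\epsilon$ of the optimal distortion with $\exp(O(\epsilon^{-1/2}))$ work per symbol; compare the Brunet--Derrida correction \cite{bd}. The closest earlier lower bound is due to Pemantle \cite{pemantle}. He showed that $\exp(\Omega(\epsilon^{-1/2}))$ queries per level are needed to find a nearly optimal path in a binary tree with independent labels. That argument relies on the independence of unexplored labels, so it does not apply to a codebook designed to be searched.

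Lower bounds are also known for the trellis complexity of dense lattices \cite{tb}, and for monotone circuits and networks solving particular combinatorial problems \cite{js,hl}. We know of no earlier superpolynomial bound, in either of our models, that holds for every nearly optimal codebook.

Our proof uses Gaussian smoothing at many scales, as in stochastic localization \cite{eldan}. The idea that a smoothed log-density cannot concentrate too sharply comes from Eldan and Lee \cite{el}. The reduction from circuits uses the evaluation order of Sethi and Ullman \cite{su}.

\subsection{Contributions}

As in \cite{source}, we distinguish worst-case analysis (WCA) and average-case analysis (ACA) of the message length.

$\bullet$ {\bf (ACA) Lower bound for every convex search.}
Our main result is that $T$ convex tests force $\Omega(d/\log^2(Td))-O(\log d)$ extra bits (Theorem~\ref{thm:search}). The codebook, tests, entropy coder and shared randomness are arbitrary. The tests need not respect any coordinate system, and their regions may overlap.

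$\bullet$ {\bf (ACA) Lower bound for every convex circuit.}
Nearest-codeword search in any codebook within $O(\log d)$ bits of \eqref{up} requires $(\max,+)$ circuits of size $2^{\Omega(\sqrt d/\log^{3/2}d)}$ (Theorem~\ref{thm:circuit}).

$\bullet$ {\bf (WCA) Tightness.}
A deterministic fixed-length operator matches the first bound (Theorem~\ref{thm:upper}). This part adapts the random-tree idea of \cite{gallager} to worst-case Euclidean inputs.

\section{Classes of Compression Operators}

\begin{definition}[Accuracy and redundancy]
A possibly randomized operator $\cC$ on the unit ball of $\R^d$ is \emph{$\alpha$-accurate} if $\E\|\cC(x)-x\|^2\le\alpha$ whenever $\|x\|\le1$. Its messages are prefix-free for each value of its random coins. We write $B$ for the supremum over $x$ of the expected message length, and call $B-\frac d2\log\frac1\alpha$ the \emph{redundancy}.
\end{definition}

This is the weakest notion of contraction in \cite{source}. It includes the contractive and strictly contractive classes $\mathbb B(\alpha)$ and $\mathbb C(\alpha)$. An unbiased operator with variance $\omega$ becomes $\frac{\omega}{1+\omega}$-accurate after division by $1+\omega$. So our lower bounds apply to all three classes.

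\subsection{Encoders that search}

\begin{definition}[Convex search]
A \emph{convex search} is a countable rooted tree with a convex region $A_v\subseteq\R^d$ at each node. The root has region $\R^d$, and every other region is contained in that of its parent. A node $v$ is \emph{alive} at $x$ if $x\in A_v$. The \emph{cost} at $x$ is one plus the number of nodes whose parent is alive.

An operator belongs to $\Search(T)$ if, for each value of its coins, there are a convex search of cost at most $T$ on the unit ball and a choice of an alive node $V(x)$, such that the message determines $V(x)$ and $V(x)$ determines $\cC(x)$.
\end{definition}

Testing membership in a convex set costs one unit, however complicated the set is. Choosing among the alive nodes is free, and so is decoding. Here are some examples.
\begin{itemize}
\item Scalar quantization after a linear map: the regions are intersections of slabs.
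\item Product, tree-structured and greedy residual quantization: the children of a node divide its region into Voronoi cells.
\item The Viterbi algorithm: the region of a path consists of the inputs for which it survives.
\item Sphere decoding and sequential search with preset pruning thresholds: the regions are cut out by upper bounds on partial squared distances.
\item Spherical Compression with a bounded number of trials: the root has one child per trial point.
\end{itemize}
Sending $s$ arbitrary bits of side information multiplies the cost by at most $2^{s+1}$, since we can use one copy of the tree for each value. This accommodates floating-point norms and scales, such as those in Sparse Dithering.

\subsection{Encoders that optimize}

\begin{definition}[Convex circuit]
A \emph{convex circuit} of size $S$ is a sequence of $S$ functions on $\R^d$, called gates. Each gate is an affine function, the maximum of two earlier gates, or a linear combination of two earlier gates with positive coefficients. A \emph{cell} of a gate $g$ is a set $\{g=a\}$ with nonempty interior, where $a\le g$ is affine.

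An operator belongs to $\Circuit(S)$ if, for each value of its coins, there is such a circuit for which, almost everywhere, the message determines the cell of the last gate that contains $x$, and this cell determines $\cC(x)$.
\end{definition}

If the last gate is $\max_y(\ip xy-\frac12\|y\|^2)$, with $y$ ranging over a codebook, then its cells are the Voronoi cells. Convex circuits include $(\max,+)$ dynamic programs over arbitrary linear measurements, and input-convex ReLU networks \cite{icnn}.

\subsection{Scope of the models}

We do not prove a lower bound for all polynomial-time encoders. For instance, the decisions of a polar encoder \cite{ku} are not convex tests, and neither are the data-dependent cutoffs of beam search. It also matters that the message names the node. Otherwise, point location \cite{meiser} finds the nearest of $2^{O(d)}$ codewords with $\mathrm{poly}(d)$ linear tests, using a data structure of exponential size. Finally, our constants are far from sharp, so the results concern large $d$.

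\section{Worst-Case Analysis}\label{sec:wca}

We first record what $T$ tests can achieve.

{\bf Construction.} A \emph{trellis} is a layered graph with one source, one sink and real edge labels. Its codewords are the label sequences of its source-to-sink paths. We take the union of $d^2$ randomly rotated random trellises, and remove codewords of excessive norm.

{\bf Encoding scheme.} The Viterbi algorithm finds the nearest codeword. The message is the rank of its path, which is computed from path counts.

\begin{theorem}\label{thm:upper}
For each $\alpha\in(0,1)$ there is $C$ such that the following holds for $d\ge C$ and $T\ge d^C$. Some deterministic operator in $\Search(T)\cap\Circuit(T)$ satisfies $\|\cC(x)-x\|^2\le\alpha$ on the whole unit ball, and has fixed message length
\[
b\le\frac d2\log\frac1\alpha+\frac{Cd}{\log^2T}+C\log d .
\]
\end{theorem}

\section{Average-Case Analysis}\label{sec:aca}

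\subsection{Lower bound for convex search}

Randomization, variable-length coding and general convex tests cannot improve the order of this redundancy.

\begin{theorem}\label{thm:search}
There are absolute constants $c,C>0$ such that, for all $d\ge2$, $\alpha\in(0,1)$ and $T\ge1$, every $\alpha$-accurate operator in $\Search(T)$ satisfies
\[
B\ \ge\ \frac d2\log\frac1\alpha+\frac{c\,(1-\alpha)^2\,d}{\log^2(Td/\alpha)}-C\log\frac d\alpha .
\]
\end{theorem}

The idea is as follows. Redundancy measures how far the law of the input, given the message, is from an isotropic Gaussian. Cut the path to the output node into stretches carrying about $\log^2T$ bits each. Smooth the regions by Gaussian noise, and let $\ell_j(x)$ be the loss of log-measure over stretch $j$. This function is nonnegative, and it is small when the noise is small.

The key step shows that $\nabla\ell_j$ is nearly the same at all noise levels. It uses convexity together with the bound on overlap. Hence $\ell_j$ is nearly affine, and its small range confines the input to a thin slab. A constant fraction of these slabs have independent directions, and each of them costs a constant amount of redundancy.

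\subsection{Lower bound for convex circuits}

A circuit can reuse its gates in many ways. Nevertheless, we show that the output cell can usually be reached in small steps while only $O(\log(d/\alpha))$ gates are remembered at a time. This turns the circuit into a convex search.

\begin{theorem}\label{thm:circuit}
There are absolute constants $c,C>0$ such that, for all $d\ge2$, $\alpha\in(0,1)$ and $S\ge1$, every $\alpha$-accurate operator in $\Circuit(S)$ satisfies
\[
B\ \ge\ \frac d2\log\frac1\alpha+\frac{c\,(1-\alpha)^2\,d}{\log^2(d/\alpha)\,\log^2(2S)}-C\log\frac d\alpha .
\]
\end{theorem}

\subsection{The cost of a given redundancy}

Solving the three bounds for $T$ and $S$ gives the following.

\begin{corollary}
Fix $\alpha\in(0,1)$, and let $C\log d\le r\le d/(C\log^2d)$ with $C=C(\alpha)$ large enough. The least search cost $T$ and the least circuit size $S$ that allow redundancy at most $r$ satisfy
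\[
\log T=\Theta\big(\sqrt{d/r}\big),\qquad
\Omega\Big(\frac{\sqrt{d/r}}{\log d}\Big)\le\log S\le O\big(\sqrt{d/r}\big).
\]
This holds for both worst-case and expected message length.
\end{corollary}

In particular, every convex search of polynomial cost wastes $\Omega(d/\log^2d)$ bits. Coming within $O(\log d)$ bits of Spherical Compression takes $2^{\Omega(\sqrt{d/\log d})}$ tests, whatever the codebook.

\appendix
\part*{Appendix}

In the proofs, entropies are in nats. We scale inputs by $\sqrt d$, so that they lie in the ball $\mathcal B$ of radius $\sqrt d$ and the permitted squared error is $\alpha d$.

\section{Proofs for Section \ref{sec:wca}}

\subsection{A random trellis}

\begin{lemma}\label{lem:trellis}
Let $h\ge C$ and $2\le m\le h^3$ be integers, and let $\sigma>0$. There is a random trellis of length $m$, with at most $e^{Ch}$ vertices per layer, such that:
\begin{itemize}
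\item[(i)] the labels between any two adjacent vertices form an arithmetic progression with step at least $\sigma$;
\item[(ii)] the law of its codeword set is translation invariant, with on average at most $Ch\,e^{Cm/h^2}(2\pi e\sigma^2)^{-m/2}$ paths per unit volume;
\item[(iii)] with probability at least $1/4$, some codeword has norm at most $\sigma\sqrt m$.
\end{itemize}
\end{lemma}

\begin{proof}
For $z\in\R^m$ let $w_t=\frac12\sum_{i\le t}(z_i^2-1)$. Suppose that $z$ is standard Gaussian. Over any stretch, the increment of $w$ has each sign with probability at least an absolute $p_0>0$, by the central limit theorem. If the stretch has length at most $ch^2$, Kolmogorov's inequality shows that all partial increments are at most $h/2$ in absolute value, except with probability $p_0/2$. Steering toward zero on each stretch gives $\Pr(\max_t|w_t|\le h)\ge e^{-C(1+m/h^2)}$. So for some integer $|j|\le h$, the set
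\[
G=\{z:\ \max_t|w_t|\le h,\ w_m\in[j-1,j]\}
\]
has Gaussian measure at least $p=e^{-C(1+m/h^2)}/(2h)$. Its volume is at least $(2\pi e)^{m/2}e^{j-1}p$, and it lies in the ball of radius $R=\sqrt{m+2j}$. Define $\eta$ by $e^{\eta m}=e^{1-j}/p$. Then $|\eta|m\le Ch$.

Give each inner layer $W=\lceil e^{C'h}\rceil$ vertices, with $C'$ large, and put $\Delta=W\sqrt{2\pi e}\,e^{-\eta}$. Join each pair of vertices in consecutive layers by edges labeled with an independent, uniformly shifted arithmetic progression. Its step is $\Delta/\sqrt W$ for the first and last coordinates, and $\Delta$ otherwise. All steps exceed $2R$, so codewords in $G$ use at most one edge between any two vertices. The mean density of paths is $e^{\eta m}(2\pi e)^{-m/2}$. Hence the number $Y$ of paths with codeword in $G$ has $\E Y\ge1$.

Condition on one such path. Any other differs from it on disjoint excursions. An excursion of length $k$ uses fresh labels and raises $w$ by at most $2h$, so its labels lie in a set of volume at most $(2\pi e)^{k/2}e^{2h}$. The expected number of such excursions between two given layers is therefore at most
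\[
e^{2h+|\eta|m}/\sqrt W\le m^{-2},
\]
unless the layers are $0$ and $m$. That last case contributes at most $\E Y$ paths. Thus
\[
\E Y^2\le\E Y\big((1+m^{-2})^{m^2}+\E Y\big)\le\E Y\,(3+\E Y),
\]
and $\Pr(Y>0)\ge1/4$. Finally, multiply all labels by $\sigma\sqrt m/R$. The density becomes $(2\pi e\sigma^2)^{-m/2}$ times $e^{\eta m}(1+2j/m)^{m/2}\le e/p$.
\end{proof}

\subsection{The matching operator: Proof of Theorem \ref{thm:upper}}

Here constants may depend on $\alpha$. Put $a=\alpha-5/d$, $\sigma^2=a(1-a)$ and $h=\lfloor\min(\sqrt d,c\ln T)\rfloor$. Our assumptions ensure $h\ge\ln d$.

Split the coordinates into $\lceil d/h^3\rceil$ nearly equal blocks. In each block, place $\lceil4\ln2d\rceil$ independent trellises from Lemma~\ref{lem:trellis} in parallel. Concatenate the blocks and apply a uniform rotation. The law of the resulting set $\Gamma$ is invariant under translations and rotations. Its mean density is at most $(2\pi e\sigma^2)^{-d/2}d^Ce^{Cd/h^2}$.

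Fix $x\in\mathcal B$, and let $y=(1-a)x+z$ be the point of $\Gamma$ nearest to $(1-a)x$. With probability at least $1/2$ we have $\|z\|^2\le\sigma^2d$. The direction of $z$ is uniform and independent of its length. So with probability at least $c/\sqrt d$ we also have $|\ip xz|\le1$, and then
\[
\|x-y\|^2\le ad+2,\qquad\|y\|^2\le(1-a)d+2 .
\]
Keep only the paths whose labels satisfy $\sum_i\lceil dy_i^2\rceil\le d((1-a)d+3)$. This retains $y$, and is enforced by adding a counter with $O(d^2)$ values to the vertices. Every retained codeword has squared norm at most $(1-a)d+3$. The expected number of retained paths is thus at most $\alpha^{-d/2}d^Ce^{Cd/h^2}$.

Take $d^2$ independent copies. They all fail for a given $x$ with probability at most $e^{-cd^{3/2}}$, while $\mathcal B$ has a $d^{-1/2}$-net of size at most $(1+2d)^d$. By the union bound and Markov's inequality, some realization covers $\mathcal B$ with squared radius $ad+5=\alpha d$ and has at most $\alpha^{-d/2}d^Ce^{Cd/h^2}$ paths. This gives the bound on $b$.

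Join the copies at a common source and sink. The graph has at most $d^Ce^{Ch}\le T/4$ edges. The score $\ip xy-\frac12\|y\|^2$ is a sum of affine edge scores, so the Viterbi recursion is a convex circuit with at most three gates per edge.

For the search, use the paths from the source as nodes. The region of a path is the set of $x$ for which it is the lexicographically first path of highest score to its endpoint. These regions are convex and nested. At most one path per vertex is alive, so the cost is at most one plus the number of edges. \qed

\section{Proofs for Section \ref{sec:aca}}

\subsection{Gaussian smoothing}

Let $\gamma=\cN(0,I)$. We use the variational inequality
\begin{equation}\label{dv}
\KL(\mu\|\nu)\ge\textstyle\int F\,d\mu-\ln\int e^F\,d\nu .
\end{equation}
Call a probability measure \emph{$\tau$-regular} if its density is a Gaussian density with covariance $\tau I$ times a log-concave function. Such a measure $\mu$ satisfies \cite{bl,ledoux}
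\begin{equation}\label{regular}
\mathrm{Var}_\mu f\le\tau\,\E_\mu\|\nabla f\|^2,\qquad
\E_\mu e^{f-\E_\mu f}\le e^{\tau\,\mathrm{Lip}(f)^2/2}.
\end{equation}
Taking $F$ linear in \eqref{dv} then gives, for every $\mu'$,
\begin{equation}\label{means}
\|\mathrm{mean}(\mu')-\mathrm{mean}(\mu)\|^2\le2\tau\,\KL(\mu'\|\mu).
\end{equation}

Let $\theta_\tau$ be the position of a standard Brownian motion at time $1-\tau$. Thus $\theta_1=0$, and the endpoint is $X=\theta_0$. By the process with \emph{endpoint law $\mu$} we mean that $X\sim\mu$ is joined to the origin by a Brownian bridge. Given $X$, the point $\theta_\tau$ then has law $\cN((1-\tau)X,\tau(1-\tau)I)$. Given the path up to $\theta_\tau=\theta$, the law $\mu_\theta$ of $X$ is proportional to $\frac{d\mu}{d\gamma}\,\cN(\theta,\tau I)$. The chain rule gives
\begin{equation}\label{chain}
\KL(\mu\|\nu)=\KL(\mathrm{law}_\mu\theta_\tau\,\|\,\mathrm{law}_\nu\theta_\tau)+\E_\mu\KL(\mu_{\theta_\tau}\|\nu_{\theta_\tau}).
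\end{equation}

Consider a convex search, and discard nodes with null regions. Let $\gamma_v$ be $\gamma$ conditioned on $A_v$, and define
\[
\varphi_v^\tau(\theta)=-\ln\cN(\theta,\tau I)(A_v),\qquad
m_v^\tau(\theta)=\theta-\tau\nabla\varphi_v^\tau(\theta).
\]
The function $\varphi_v^\tau$ is convex by Pr\'ekopa's theorem. The vector $m_v^\tau(\theta)$ is the mean of $\cN(\theta,\tau I)$ conditioned on $A_v$. Its Jacobian is the covariance of that measure divided by $\tau$, so $m_v^\tau$ is $1$-Lipschitz by \eqref{regular}. When the argument is omitted, it is $\theta_\tau$.

For an ancestor $u$ of $v$, put
\[
\ell=\varphi_v^\tau-\varphi_u^\tau,\qquad g=(m_v^\tau-m_u^\tau)/\tau=-\nabla\ell .
\]
Since $\ell$ is the divergence between the two conditioned Gaussians, \eqref{means} gives
\begin{equation}\label{grad}
\ell\ge\tau\|g\|^2/2 .
\end{equation}
A prime denotes the same quantity at scale $\tau/2$, evaluated at $\theta_{\tau/2}$.

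\subsection{Bounded overlap makes the input typical for every alive node}

Let $\varepsilon>0$ be a small absolute constant and let $L\ge1$. Put $N=L^2/\varepsilon^5$, and let $\tau_0$ be the power of two in $(\varepsilon^3/(2L),\,\varepsilon^3/L]$. The \emph{scales} are $1,\frac12,\frac14,\dots,\tau_0$. Let $q$ be their number.

Declare the root a \emph{checkpoint}. Recursively, declare $v$ a checkpoint if $\varphi_v^1=-\ln\gamma(A_v)$ exceeds the value at the nearest checkpoint above $v$ by at least $N$. For every node $v$, project $m_v^1$ orthogonally to the vectors $m_u^1$ of the checkpoints strictly above $v$. Let $b_v$ be the unit vector along this projection, or zero if the projection vanishes.

\begin{lemma}\label{lem:typical}
Suppose that the cost is at most $T$ on $\R^d$. There is a function $\Lambda\ge1$ of the path, with $\E e^\Lambda\le CqT^2$ under Wiener measure, such that the following hold for every node $v$ alive at $X$, every ancestor $u$ of $v$, and every scale $\tau$:
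\begin{align}
&\varphi_v^1-\varphi_u^1\le\Lambda\quad\text{if $u$ is the parent of $v$},\label{t1}\\
&|\ip{X-m_v^1}{b_v}|\le2\sqrt\Lambda,\label{t2}\\
&|\ip{X-m_v}{g}|\le2\|g\|\sqrt{\tau\Lambda},\qquad|\ip{m_v'-m_v}{g}|\le2\|g\|\sqrt{\tau\Lambda},\label{t3}\\
&\ip{m_u'-m_u}{g}\le\tau\|g\|^2/4+\ell-\ell'+\Lambda.\label{t4}
\end{align}
\end{lemma}

\begin{proof}
Each inequality can be written as $U\le\Lambda$. Define $e^\Lambda$ as $e$ plus the sum of all the corresponding variables $e^U\mathbf 1\{X\in A_v\}$. The terms for \eqref{t1} have total mean $\sum_v\gamma(A_{\mathrm{parent}(v)})\le T$. Also $\sum_{(u,v)}\gamma(A_v)\le T^2$. So for the remaining terms it suffices to show that $\E[e^U\mid\theta_\tau,\,X\in A_v]\le\sqrt2$, with $\tau=1$ in \eqref{t2}.

If $\E e^{t\xi}\le e^{t^2/2}$ for all $t$, then $\E e^{\xi^2/4}\le\sqrt2$. By \eqref{regular}, this handles \eqref{t2} and the first part of \eqref{t3}. The second part follows by Jensen's inequality, since $m_v'$ is a conditional expectation of $X$.

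For \eqref{t4}, condition first on $\theta_\tau$ and on $X\in A_u$. The law of $\theta_{\tau/2}$ is then $e^{\varphi_u-\varphi_u'}\cN(\theta_\tau,\frac\tau2I)$, which is $\frac\tau2$-regular. The map $m_u'$ is $1$-Lipschitz and has mean $m_u$. Hence $\exp(\ip{m_u'-m_u}g-\tau\|g\|^2/4)$ has mean at most one. Conditioning on $A_v$ in place of $A_u$ multiplies the law of $\theta_{\tau/2}$ by $e^{\ell-\ell'}$, which cancels the factor $e^{\ell'-\ell}$ in $e^U$.
\end{proof}

\subsection{A typical region is far from Gaussian}

The next proposition is the core of the argument. The constants in its proof do not depend on $\varepsilon$.

\begin{proposition}\label{prop:local}
Let $\varepsilon$ be small enough. Let $v$ be a node such that $\E e^\Lambda\le e^L$ under the endpoint law $\gamma_v$. Let $\nu=\cN(y,(1-\beta)I)$, where $0<\beta\le\frac12$ and $n=\|y\|^2$ satisfies $n\ge N$ and $\beta^2d\le8\varepsilon n$. Then
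\[
\rho:=\KL(\gamma_v\|\nu)\ge\frac n{20N}.
\]
\end{proposition}

\begin{proof}
Expectations refer to the endpoint law $\mu=\gamma_v$, so $\E\Lambda\le L$. We may assume that $\rho\le n/N\le\varepsilon^5n$.

{\bf Step 1: Almost all information lies in the mean.} Put
\[
\delta(\tau)=\E\Big[\varphi_v^\tau-\frac{\|m_v^\tau-\theta_\tau\|^2}{2\tau}\Big]=\E\,\KL\big(\mu_{\theta_\tau}\|\,\cN(m_v^\tau,\tau I)\big).
\]
The measure $\nu_\theta$ is Gaussian with covariance $\tau(1-\beta_\tau)I$, where $\beta_\tau=\tau\beta/(1-\beta+\tau\beta)\le\min(\beta,2\tau\beta)$. Let $\tilde\nu_\theta$ be the Gaussian with the same mean and covariance $\tau I$. Replacing $\cN(m_v^\tau,\tau I)$ by $\tilde\nu_\theta$ can only increase the divergence. By \eqref{dv} with $F=\ln(d\nu_\theta/d\tilde\nu_\theta)$,
\[
\KL(\mu_\theta\|\tilde\nu_\theta)\le2\,\KL(\mu_\theta\|\nu_\theta)-\tfrac d2\ln(1-\beta_\tau^2).
\]
Together with \eqref{chain}, this gives
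\begin{equation}\label{deficit}
\delta(\tau)\le2\rho+4\tau^2\beta^2d\le2n/N+32\varepsilon\tau^2n .
\end{equation}
Also $\|m_v^1-y\|^2\le2\rho$ by \eqref{means}. For small $\varepsilon$ it follows that
\[
\|m_v^1\|^2\ge0.9n,\qquad0.4n\le\varphi_v^1\le0.6n .
\]

Given $\theta_\tau$, the law of $\theta_{\tau/2}$ has mean $(\theta_\tau+m_v^\tau)/2$. Its divergence from $\cN(\theta_\tau,\frac\tau2I)$ is $\E[\varphi_v^\tau-\varphi_v^{\tau/2}\mid\theta_\tau]$. By \eqref{means}, this is at least $\|m_v^\tau-\theta_\tau\|^2/(4\tau)$. Hence $\E\varphi_v^{\tau/2}\le\frac12(\E\varphi_v^\tau+\delta(\tau))$. The sum of $\delta(\tau)/\tau$ over the scales is at most $C\varepsilon n$, so
\begin{equation}\label{small}
\E\varphi_v^\tau\le\tau n\quad\text{at every scale.}
\end{equation}

{\bf Step 2: Cutting the path.} Let $v_0,\dots,v_{K-1}$ be the checkpoints strictly above $v$, starting at the root, and let $v_K=v$. Write $m_j^\tau,b_j$ for the vectors of $v_j$, and $\ell_j^\tau,g_j^\tau$ for the quantities of the pair $(v_{j-1},v_j)$. At scale $1$ they are deterministic. We have
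\[
\textstyle\sum_j\ell_j^\tau=\varphi_v^\tau,\qquad\tau\sum_jg_j^\tau=m_v^\tau-\theta_\tau .
\]
By construction, $\ell_j^1\ge N$ for $j<K$. Taking expectations in \eqref{t1} gives $\ell_j^1\le N+L\le2N$ for all $j$. Using also \eqref{grad} and \eqref{small}, we obtain
\begin{equation}\label{pieces}
K\le2n/N,\qquad\|g_j^1\|^2\le4N,\qquad\E\textstyle\sum_j\|g_j^\tau\|^2\le2n .
\end{equation}

{\bf Step 3: The gradients persist across scales.} Fix a scale $\tau>\tau_0$ and omit it from the notation. By \eqref{t3} and \eqref{t4},
\[
\tfrac\tau2\ip{g_j}{g_j'}=\ip{g_j}{m_j'-m_{j-1}'}\ge\tfrac34\tau\|g_j\|^2-\ell_j+\ell_j'-\Lambda-2\|g_j\|\sqrt{\tau\Lambda}.
\]
Since $\frac\tau4\|g_j'\|^2\le\ell_j'$ by \eqref{grad}, expanding the square gives
\begin{equation}\label{step}
\tfrac\tau4\|g_j-g_j'\|^2\le\big(\ell_j-\tfrac\tau2\|g_j\|^2\big)+\Lambda+2\|g_j\|\sqrt{\tau\Lambda}.
\end{equation}
Next, expand $\|\sum_jg_j\|^2$ and use $m_K=\E[X\mid\theta_\tau]$. This yields
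\[
\E\sum_j\big(\ell_j-\tfrac\tau2\|g_j\|^2\big)=\delta(\tau)+\E\sum_j\ip{g_j}{X-m_j}\le\delta(\tau)+2\,\E\sum_j\|g_j\|\sqrt{\tau\Lambda},
\]
by \eqref{t3}. Cauchy--Schwarz gives $\E\sum_j\|g_j\|\sqrt\Lambda\le\sqrt{2KLn}$. Now sum \eqref{step}, and use \eqref{deficit}, \eqref{pieces} and $L/N\le2\varepsilon^2\tau_0$:
\[
\E\sum_j\|g_j-g_j'\|^2\le\frac4\tau\Big(\delta(\tau)+KL+4\sqrt{2\tau KLn}\Big)\le C\varepsilon n\big(\tau+\sqrt{\tau_0/\tau}\big).
\]
The square roots of the two terms form geometric series over the scales. The triangle inequality in $L^2$ therefore gives
\begin{equation}\label{persist}
\E\textstyle\sum_j\|g_j^{\tau_0}-g_j^1\|^2\le C\varepsilon n .
\end{equation}

{\bf Step 4: Thin slabs.} The law of $Z=\theta_{\tau_0}$ is proportional to $e^{-\varphi_v^{\tau_0}}\cN(0,(1-\tau_0)I)$, so it is $(1-\tau_0)$-regular. The function $f_j(z)=\ell_j^{\tau_0}(z)+\ip{g_j^1}z$ has gradient $g_j^1-g_j^{\tau_0}(z)$. By \eqref{regular} and \eqref{persist}, $\sum_j\mathrm{Var}f_j(Z)\le C\varepsilon n$. Put $c_j=\E f_j(Z)$. Since $\ell_j^{\tau_0}\ge0$, \eqref{small} gives
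\begin{equation}\label{slabs}
\sum_j\E\big|\ip{g_j^1}Z-c_j\big|\le\sqrt{C\varepsilon nK}+\tau_0n\le C\sqrt\varepsilon\,\frac n{\sqrt N}.
\end{equation}

{\bf Step 5: Many slabs have independent directions.} The nonzero $b_j$ are the Gram--Schmidt orthonormalization of $g_1^1,\dots,g_K^1$. Put $p_j=\ip{g_j^1}{b_j}=\ip{m_j^1}{b_j}\ge0$. Taking expectations in \eqref{t2} gives $|\ip{m_v^1}{b_j}-p_j|\le2\sqrt L$. As $m_v^1$ lies in the span of the $b_j$,
\[
\Big(\sum_jp_j^2\Big)^{1/2}\ge\|m_v^1\|-2\sqrt{KL}\ge\sqrt{0.8n}.
\]
Let $J=\{j:p_j^2\ge N/5\}$. By \eqref{pieces}, the indices outside $J$ contribute at most $0.4n$ to $\sum_jp_j^2$, and each index contributes at most $4N$. Hence $|J|\ge n/(10N)$.

{\bf Step 6: The cost of the slabs.} Under the endpoint law $\nu$, the vector $Z$ is Gaussian with covariance $s^2I$, where $s\ge\frac12$. Let $\lambda=10/\sqrt N$ and $F=-\lambda\sum_{j\in J}|\ip{g_j^1}Z-c_j|$. Note that $\ip{g_j^1}Z$ equals $p_j\ip{b_j}Z$ plus a combination of earlier coordinates. Integrating these coordinates from last to first gives
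\[
\E_\nu e^F\le\prod_{j\in J}\frac2{\lambda p_js\sqrt{2\pi}}\le e^{-|J|}.
\]
By \eqref{chain}, \eqref{dv} and \eqref{slabs}, we conclude that $\rho\ge|J|-C\sqrt\varepsilon\,n/N\ge n/(20N)$.
\end{proof}

From now on $\varepsilon\le\frac14$ is fixed, and constants may depend on it.

\subsection{Lower bound for convex search: Proof of Theorem \ref{thm:search}}

Put $\nu_y=\cN(y,\alpha I)$ and
\[
i_y(x)=\ln\frac{d\nu_y}{d\gamma}(x)=\frac d2\ln\frac1\alpha+\frac{\|x\|^2}2-\frac{\|x-y\|^2}{2\alpha}.
\]
This function is concave in $x$.

\begin{proposition}\label{prop:lagrange}
Consider a convex search of cost at most $T$ on $\mathcal B$, with a point $y_v$ at each node. Let $\xi$ be uniform on $\mathcal B$, and let $V=V(\xi)$ be an alive node. Then
\[
H(V)-\E\,i_{y_V}(\xi)\ge\frac{c(1-\alpha)^2d}{\ln^2(Td/\alpha)}-C\ln\frac d\alpha .
\]
\end{proposition}

This implies Theorem~\ref{thm:search}. Apply it for each value of the coins, and average. The average of $H(V)$ is at most $B\ln2$. Since $\E\|\xi\|^2\ge d-2$, accuracy makes the average of $i_{y_V}(\xi)$ at least $\frac d2\ln\frac1\alpha-1$.

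\begin{proof}[Proof of Proposition \ref{prop:lagrange}]
{\bf Passing to conditioned Gaussians.} Projecting $y_v$ onto $\mathcal B$ can only increase $i_{y_v}$ on $\mathcal B$, so assume $y_v\in\mathcal B$. Then $k=\lfloor i_{y_V}(\xi)\rfloor$ lies in a fixed set of $M\le4d/\alpha$ integers.

Intersect all regions with $\mathcal B$ and add a new root. To each old node $v$ attach $M$ leaves $(v,k)$, with region $A_v\cap\{i_{y_v}\ge k\}$ and point $y_v$. The result is a convex search of cost at most $T_1=3TM$ on $\R^d$. Let $Q$ be the law of the leaf $(V,k)$.

By Stirling's formula, the law of $\xi$ is at most $\kappa\gamma$, with $\kappa=2\sqrt d$. Hence $Q(w)\le\kappa\gamma(A_w)$. For a leaf $w=(v,k)$ this gives $\KL(\gamma_w\|\nu_{y_w})\le\ln(\kappa/Q(w))-k$. Therefore
\[
r:=\sum_wQ(w)\,\KL(\gamma_w\|\nu_{y_w})\le H(V)-\E\,i_{y_V}(\xi)+\ln(\kappa M)+1 .
\]
Take $L=C_0\ln(Td/\alpha)$ with $C_0$ large. It remains to prove $r\ge c(1-\alpha)^2d/L^2-1$. We may assume that $r\le d/16$ and that $n_0:=\varepsilon(1-\alpha)^2d/8\ge N$, since the claim is immediate otherwise.

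Draw $w\sim Q$, and then a path with endpoint law $\gamma_w$. The density of this path with respect to Wiener measure is
\begin{equation}\label{density}
\sum_w\frac{Q(w)}{\gamma(A_w)}\mathbf 1\{X\in A_w\}\le\kappa T_1 .
\end{equation}

{\bf Localization.} Choose $t$ so that $t/D=\varepsilon$, where $D=\alpha+(1-\alpha)t$. Then $t\le2\varepsilon\le\frac12$. Condition on $(w,\theta_t)$, and change coordinates by $x\mapsto(x-\theta_t)/\sqrt t$. The search keeps its cost. After rescaling time, the rest of the path is a standard Brownian motion conditioned to end in the image of $A_w$. The measure $(\nu_{y_w})_{\theta_t}$ becomes $\cN(y,(1-\beta)I)$, where
\[
\beta=\varepsilon(1-\alpha),\qquad y=\frac{\sqrt t}D\big(y_w-(1-\alpha)\theta_t\big).
\]
Let $\Lambda$ and $\rho$ be the quantities of Lemma~\ref{lem:typical} and Proposition~\ref{prop:local} in these coordinates. We bound the probabilities of three bad events.

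First, \eqref{density} and Lemma~\ref{lem:typical} give $\E e^\Lambda\le C\kappa qT_1^3$. Since $q=O(\ln(2L))$, this is at most $e^L/10$ for large $C_0$. So $\E[e^\Lambda\mid w,\theta_t]>e^L$ has probability at most $0.1$.

Second, $\E\rho\le r$ by \eqref{chain}. So $\rho>10r$ has probability at most $0.1$.

Third, under the endpoint law $\nu_{y_w}$, the vector $y$ is Gaussian with covariance $\varepsilon(1-\alpha)^2(1-t)I$. Under that law, $\|y\|^2<n_0$ has probability at most $\Pr(\chi_d^2\le d/4)\le e^{-d/4}$. By \eqref{dv} and \eqref{chain}, its probability under our law is at most $4(r+\ln2)/d\le\frac12$.

Some pair $(w,\theta_t)$ avoids all three events. For this pair, $\|y\|^2\ge n_0\ge N$ and $\beta^2d=8\varepsilon n_0$. Proposition~\ref{prop:local} now gives
\[
10r\ge\rho\ge\frac{n_0}{20N}=\frac{\varepsilon^6(1-\alpha)^2d}{160L^2}.\qedhere
\]
\end{proof}

\subsection{Lower bound for convex circuits: Proof of Theorem \ref{thm:circuit}}

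Fix the coins, and let $P$ be the law of $\xi$. Let $H$ be the entropy of the output cell, and $y$ the decoded point, which we may project onto $\mathcal B$. As before, it suffices to bound $H-\E\,i_y(\xi)$ from below. This quantity exceeds $d$ if $H>2d/\alpha$, so assume $H\le2d/\alpha$. Put
\[
\delta=\alpha/d,\qquad F=2(d/\alpha)^2,\qquad k=\lceil\log F\rceil,\qquad\lambda=\ln\big((S+1)^{k+2}/\delta\big).
\]

We use two consequences of convexity. A cell of a sum gate is the intersection of one cell of each input. On a cell of a max gate, one input agrees with the gate throughout, so the cell lies in a cell of that input with the same affine function. Call the first such input the \emph{winner}.

{\bf The tree.} A \emph{state} $\sigma$ is a list of gates, each with one of its cells. Its region $A_\sigma$ is the intersection of the interiors of these cells. We consider only states with $P(A_\sigma)>0$. For a gate $g$ with a specified cell, write
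\[
f(g\mid\sigma)=\ln\big(P(A_\sigma)/P(A_{(\sigma,g)})\big).
\]
Define the parent of $(\sigma,g)$ as follows.
\begin{enumerate}
\item If $f(g\mid\sigma)\le\lambda+1$, the parent is $\sigma$. This includes all affine gates.
\item Otherwise, if $g$ is a max gate, replace it by its winner.
\item Otherwise, replace $g$ by its inputs $g_1,g_2$, ordered so that $f(g_1\mid\sigma)\ge f(g_2\mid\sigma)$. Break ties in a fixed way.
\end{enumerate}
In each case the cell of $g$ determines the new cells, and the region can only grow. Each step removes a gate or replaces it by earlier gates, so repeated steps reach the empty list. Keep a state if it and all its ancestors have length at most $k+1$. This is a convex search, rooted at the empty list.

{\bf Its cost.} At most one state per list of gates is alive, which gives at most $(S+1)^{k+1}$ alive states. A state has at most $Se^{\lambda+1}$ children by rule 1. It has at most $2S$ children by rules 2 and 3, since there the parent and the gate $g$ determine the cell of $g$. Hence the cost $T$ satisfies
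\[
\ln(Td/\alpha)\le C\ln(d/\alpha)\ln(2S).
\]

{\bf Most output cells are kept.} Give every gate the cell containing $\xi$. For a fixed list of gates, with resulting state $\sigma$, and fixed gates $g_1,g_2$,
\[
\E\exp\big(f(g_2\mid\sigma,g_1)-f(g_2\mid\sigma)\big)\le\sum_{\sigma,E_1,E_2}P(A_\sigma\cap E_1)\,P(E_2\mid A_\sigma)=1,
\]
where $E_1,E_2$ range over the cells of $g_1,g_2$. Apply Markov's inequality and a union bound. Except with probability $\delta$, we have $f(g_2\mid\sigma,g_1)\le f(g_2\mid\sigma)+\lambda$ for all $g_1,g_2$ and all lists of length at most $k$. Except with probability $H/F\le\delta$, the last gate has $f(g\mid\emptyset)\le F$.

Suppose that both events hold. In rule 3 we have $f(g\mid\sigma)=f(g_1\mid\sigma)+f(g_2\mid\sigma,g_1)$, so the ordering gives
\[
f(g_2\mid\sigma,g_1)\le\tfrac12\big(f(g\mid\sigma)+\lambda\big).
\]
Follow parents from the one-entry state of the last gate. By induction, the entry in position $s$ has $f$-value at most $\lambda+F/2^{s-1}$ given the entries before it. An entry in position $k+1$ therefore always falls under rule 1. So the one-entry state is kept.

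{\bf Conclusion.} Let $V$ be this state, with point $y$, whenever it is kept. Otherwise let $V$ be the root, with point $0$. Then $V$ is a function of the output cell, so $H(V)\le H$. Moreover, $\E\,i_{y_V}(\xi)\ge\E\,i_y(\xi)-2\delta\cdot2d/\alpha=\E\,i_y(\xi)-4$. Proposition~\ref{prop:lagrange}, averaged over the coins, completes the proof. \qed

\end{document}
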